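# A Sensitivity Theorem for Disclosure-Robust Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust core is a part of a record that fixes a classifier's verdict, whatever else in the record is disclosed later. Li (2026) showed that, on a compiled boundary atlas, minimizing a core is $\Sigma_2^p$-complete and even checking one is coNP-complete. We show that one local parameter controls both the size of cores and the cost of finding them. Call a field *pivotal* if withdrawing it alone flips the verdict.

Suppose the atlas has at most $N$ anchors and $N$ fields, and no sub-record has more than $s$ pivotal fields. Then every accepted record has a core of size $O(s^3\log^2N)$, and every rejected record has one of size $O(s^4\log^5N)$. Given $s$, such cores can be found in polynomial time, with an exponent independent of $s$ and without a SAT oracle. Size $\Omega(s^2\log N)$ is sometimes necessary.

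This is a one-sided counterpart, for atlases and DNF formulas, of the polynomial relation between sensitivity and certificate complexity. Two supporting theorems describe the parameter further. Any table of verdicts that obeys the pivot bound on records of size at most $(s+1)^2$ extends uniquely to all records. When fields are disclosed in grades, every Boolean function can be realized with at most one pivotal field at each record.

## 1 Introduction

Why should a verdict have a short explanation that survives further evidence? A monotone classifier gives an easy answer. Start from an approved loan file and discard documents for as long as the approval stands. Every remaining document is indispensable, and restoring the others cannot hurt. If files never have many indispensable documents, explanations are short.

This argument fails for a defeasible classifier. The discarded documents may include a default and the guarantee that answers it. Restoring the first without the second overturns the verdict, and repairing that failure may expose another.

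Li (2026) formalized this problem through *robust cores* and *boundary atlases*, and placed it at the second level of the polynomial hierarchy. That paper also observed small cores in its experiments. It gave an algorithm parameterized by the number of maximal rejected sub-records, but this algorithm needs their list, which is hard to extract from the atlas. Two questions remain. What property of a classifier forces its cores to be small? Can small cores then be found from the atlas alone?

We answer both with the quantity that works in the monotone case: the largest number of individually pivotal fields in a sub-record. It counts only withdrawals. A record may have arbitrarily many undisclosed fields that would each flip its verdict, so Huang's sensitivity theorem (2019) does not apply.

**Contributions.**

- *Few pivotal fields give small cores, in polynomial time.* The bound is polynomial in the pivot count and the logarithm of the atlas size (Theorem 1). On the accepted side, where verification is coNP-complete in general, the algorithm is deterministic and never verifies a core.
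- *A characterization.* All cores can be chosen of polylogarithmic size exactly when the pivot count is polylogarithmic and the classifier has a quasipolynomial atlas. With a polylogarithmic pivot count, exact auditing takes quasipolynomial time (Corollaries 1 and 2).
- *A lower bound.* Cores may need $\Omega(s^2\log N)$ fields. For rejections by DNF formulas, this is tight up to logarithmic factors (Propositions 1 and 3).
- *The structure of the pivot bound.* It has an exact extension threshold (Theorem 2). Under graded disclosure, it places no restriction on how whole fields act (Theorem 3).

We do not prove the stronger statement with $\log n$ in place of $\log N$ for arbitrary classifiers on $n$ fields.

## 2 Preliminaries

**Disclosure model.** We use Li's definitions. A *record* is a subset of a set $H$ of $n$ fields, and a classifier is a map $A:2^H\to\{0,1\}$. We write $[X,t]=\{u:X\subseteq u\subseteq t\}$.

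**Boundary atlas.** An atlas is a pair $(K,D)$ of disjoint families of records, the *anchors* and the *defeaters*. An anchor $k$ *stands* at $u$ if $k\subseteq u$ and no defeater lies in $[k,u]$. The record $u$ is accepted exactly when some anchor stands at it. Put $N=\max(n,|K|,2)$.

**Robust cores.** A set $X\subseteq t$ is a *core* of $t$ if $A$ is constant on $[X,t]$. The least size of a core is the radius $\sigma(t)$. The *hereditary radius* is $\rho(t)=\max_{u\subseteq t}\sigma(u)$.

**Pivots and blocks.** A *flipping block* of $u$ is a set $B\subseteq u$ with $A(u\setminus B)\ne A(u)$. A field $h$ is *pivotal* at $u$ if $\{h\}$ is a flipping block. The *pivotality* of $t$ is the largest number of pivotal fields at any $u\subseteq t$. A core meets every flipping block, so pivotality is at most $\rho(t)$.

From now on $t$ is fixed, and $s$ is an integer upper bound on its pivotality with $1\le s\le n$.

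**Pins.** A *pin* of an anchor $k\subseteq t$ is a set $d\setminus k$, where $d$ is an inclusion-minimal defeater in $[k,t]$. A set *pins* $k$ if it contains a pin of $k$. For $u\in[k,t]$, the anchor $k$ stands at $u$ exactly when $u$ does not pin it. All pins can be listed in polynomial time.

**Example 1 (Many guarantors).** A loan needs one of $m$ guarantors to have signed ($a_i$) and been verified ($b_i$). A fraud flag $f$ blocks approval unless it is cleared ($c$). The anchors are $\{a_i,b_i\}$ and $\{a_i,b_i,c\}$, and the defeaters are $\{a_i,b_i,f\}$.

The pivotality is $3$. In contrast, the full record has more than $2^m$ maximal rejected sub-records. Ordinary sensitivity is at least $m$, as the record $\{a_1,\dots,a_m\}$ shows.

## 3 The Bounded-Pivot Landscape

**Theorem 1 (Sensitivity theorem for atlases).** *Given an explicit atlas, a record $t$, and a bound $s$ on its pivotality, a core of $t$ can be computed as follows.*

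| | rejected, $A(t)=0$ | accepted, $A(t)=1$ |
|---|---|---|
| size of the core | $O(s^4\log^5N)$ | $O(s^3\log^2N)$ |
| algorithm | zero-error, expected polynomial time | deterministic polynomial time |

*The implied constants and the exponents of the running times are absolute.*

Both cases follow one plan. We find many disjoint sets $B_j$ for which $t\setminus B_j$ keeps the verdict of $t$ and has a small core, and we output the union of these cores. A record that refuted the union would have a flipping block inside every $B_j$. We first show that no record has so many disjoint flipping blocks.

Throughout the proof, put

$$\lambda=\lceil\log_2 4N\rceil,\qquad w=4s\lambda,\qquad b_1=8s\lambda,\qquad b_0=18s^2\lambda .$$

### Withdrawing fields

**Lemma 1 (Descent).** *For $X\subseteq u\subseteq t$, one can find in polynomial time a record $z\in[X,u]$ with $A(z)=A(u)$ and $|z\setminus X|\le s$. Every pin has at most $s$ fields.*

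*Proof.* Starting from $u$, repeatedly withdraw a non-pivotal field outside $X$. When this stops, all remaining fields outside $X$ are pivotal, so there are at most $s$ of them.

Now let $d\setminus k$ be a pin. The record $d$ is rejected, because it defeats every anchor it contains. Descent gives a rejected $z\in[k,d]$ with $|z\setminus k|\le s$. Some defeater lies in $[k,z]$, so minimality forces $z=d$. ∎

The rest of the proof uses only the following property of the representation.

> **(P)** A record $u\subseteq t$ is accepted exactly when it contains an anchor that it does not pin. Each pin is nonempty, is disjoint from its anchor, and has at most $s$ fields.

**Lemma 2 (Thinning).** *Let $X\subseteq u\subseteq t$. Withdraw each field of $u\setminus X$ independently with probability $\varepsilon<1$. The verdict changes with probability at most $s\varepsilon$.*

*Proof.* Let $v$ keep $X$ and keep each other field of $u$ with probability $p$. Put $g(p)=\Pr[A(v)=A(u)]$. Differentiating one field at a time and dropping negative terms gives

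$$g'(p)\le\sum_{h\in u\setminus X}\Pr\big[A(v\cup\{h\})=A(u)\ne A(v\setminus\{h\})\big].$$

The event indexed by $h$ is independent of whether $h\in v$. When both hold, $A(v)=A(u)$ and $h$ is pivotal at $v$. Hence $pg'(p)\le sg(p)$.

So $g(p)/p^s$ is nonincreasing on $(0,1]$. Since $g(1)=1$, we get $g(1-\varepsilon)\ge(1-\varepsilon)^s\ge1-s\varepsilon$. ∎

At rate $\varepsilon=1/(4s)$, a set of more than $w$ fields subject to thinning survives intact with probability at most

$$(1-\varepsilon)^w\le e^{-\lambda}<\frac1{4N}.\tag{1}$$

**Lemma 3 (Removing large anchors).** *Let $B_1,\dots,B_r$ be flipping blocks of $u\subseteq t$. There is a record $v\subseteq u$ such that:*

- *$A(v)=A(u)$;*
- *every anchor inside $v$ has at most $w$ fields;*
- *at least $r/2$ of the sets $B_i\cap v$ are flipping blocks of $v$.*

*Proof.* Obtain $v$ by thinning $u$ at rate $1/(4s)$. The first condition fails with probability at most $1/4$. By (1), the second fails with probability less than $1/4$.

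Each $v\setminus B_i$ is a thinning of $u\setminus B_i$, so their verdicts differ with probability at most $1/4$. By Markov's inequality, they differ for more than half of the indices with probability at most $1/2$. The three failure probabilities sum to less than one. ∎

**Lemma 4 (Few disjoint blocks).** *An accepted record $u\subseteq t$ has at most $b_1$ pairwise disjoint flipping blocks. A rejected one has at most $b_0$.*

*Proof.* Suppose there are $r$. Lemma 3 gives a record $v$ with the same verdict, only anchors of size at most $w$, and disjoint flipping blocks $B_1,\dots,B_{r'}$, where $r'\ge r/2$.

If $v$ is accepted, an anchor standing at $v$ meets every $B_i$. Hence $r\le2w=b_1$.

If $v$ is rejected, choose an anchor $k_i$ standing at each $v\setminus B_i$. Join $i$ and $j$ by an edge when $k_i$ meets $B_j$ or $k_j$ meets $B_i$. Each anchor meets at most $w$ blocks, so the average degree is at most $2w$. By Turán's theorem there is an independent set $I$ with $|I|\ge r'/(2w+1)$.

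The set $X=\bigcup_{i\in I}k_i$ misses every $B_i$ with $i\in I$. Descent gives a rejected $z\in[X,v]$ with $|z\setminus X|\le s$. This record meets each such $B_i$, since otherwise $k_i$ would stand at it. Thus $|I|\le s$, and $r\le2s(2w+1)\le b_0$. ∎

### Rejected side

We first handle records whose anchors are all small.

**Lemma 5 (Sampling).** *Let $v\subseteq t$ be rejected, and suppose every anchor inside $v$ has at most $W$ fields, where $W\ge1$. A core of $v$ of size $O(s^2W\log^2N)$ can be found in expected polynomial time.*

*Proof.* By (P), it suffices to find a subset of $v$ that pins every anchor inside $v$. Let $\mathcal U$ be the family of these anchors not yet pinned. Put

$$q=s\lceil\log_2(n+1)\rceil+2,\qquad L=4sq.$$

Draw $k_1,\dots,k_L$ independently and uniformly from $\mathcal U$. Descent gives a rejected record

$$z=Y\cup k_1\cup\dots\cup k_L\subseteq v,\qquad |Y|\le s.$$

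Call the trial a *failure* if $z$ pins less than $1/16$ of $\mathcal U$. We show that this has probability at most $1/2$.

Since $z$ is rejected, it contains a pin of each $k_i$. This pin avoids $k_i$ and has at most $s$ fields. It therefore lies in $Y\cup\bigcup_{j\in J_i}k_j$ for a set $J_i$ of at most $s$ indices other than $i$.

Choose a uniformly random $q$-subset $I$ of the indices, independently of the sample. For any fixed sample, the expected number of $i\in I$ with $J_i\cap I\ne\emptyset$ is at most $qs(q-1)/(L-1)\le q/4$. So, with probability at least $1/2$, the set $Y\cup\bigcup_{j\notin I}k_j$ pins $k_i$ for at least half of the indices $i\in I$.

Let $E$ be the event that, for some set $Y'$ of at most $s$ fields, the set $Y'\cup\bigcup_{j\notin I}k_j$

- pins less than $1/16$ of $\mathcal U$, and
- pins $k_i$ for at least half of the indices $i\in I$.

We have shown that $\Pr[E]\ge\frac12\Pr[\text{failure}]$.

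To bound $\Pr[E]$, condition on $I$ and on the draws outside $I$. The other $q$ draws remain independent and uniform. For a fixed $Y'$ with the first property, the second has probability at most $2^q16^{-q/2}=2^{-q}$. There are at most $(n+1)^s$ choices of $Y'$, so $\Pr[E]\le1/4$. This proves the claim.

Failure can be detected in polynomial time. Repeat until a trial succeeds, add $z$ to the output, and update $\mathcal U$. After $O(\log N)$ successes, $\mathcal U$ is empty. Each success adds at most $LW+s$ fields. ∎

**Proof of Theorem 1, rejected side.** Put $m=2(b_1+1)$ and $W=\lceil m\ln(4mN)\rceil$. Assign the fields of $t$ independently and uniformly to parts $B_1,\dots,B_m$.

Each $t\setminus B_j$ is a thinning of $t$ at rate $1/m$. It is accepted with probability at most $s/m\le1/16$. So, with probability at least $7/8$, at least half of these records are rejected. The probability that any of them contains an anchor of more than $W$ fields is at most $mNe^{-W/m}\le1/4$.

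Both conditions can be checked, so we repeat the partition until they hold. Choose $b_1+1$ of the rejected records $t\setminus B_j$, and compute a core $Z_j$ of each by Lemma 5. Output $X=\bigcup_j Z_j$.

Suppose some $u\in[X,t]$ were accepted. For every chosen $j$, the record $u\setminus B_j$ lies in $[Z_j,t\setminus B_j]$ and is rejected. The sets $u\cap B_j$ are then $b_1+1$ disjoint flipping blocks of $u$, contrary to Lemma 4. So $X$ is a core.

Since $W=O(s\log^2N)$, its size is $O(b_1s^2W\log^2N)=O(s^4\log^5N)$. ∎

### Accepted side

An anchor standing at $t$ is a core, but every such anchor may be huge. We use small anchors that almost stand.

**Lemma 6 (An almost standing anchor).** *Let $t$ be accepted and $X\subseteq t$. In deterministic polynomial time one can find an anchor $k$ and a set $B\subseteq t\setminus X$ such that $k$ stands at $t\setminus B$ and*

$$|(k\cup B)\setminus X|\le5s\lambda.$$

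*Proof.* Consider each anchor $k\subseteq t$ that $X$ does not pin. The sets $P\setminus X$, for pins $P$ of $k$, are nonempty. Greedily choose a maximal pairwise disjoint family of them, and let $B_k$ be its union. This set avoids $X\cup k$ and meets every pin of $k$. Thus $k$ stands at $t\setminus B_k$. Return the pair that minimizes $|(k\cup B_k)\setminus X|$.

To bound the minimum, thin $t$ outside $X$ at rate $1/(4s)$. The result is accepted with probability at least $3/4$. Hence some anchor $k$ stands at it with probability at least $3/(4N)$. The set $X$ does not pin this anchor, and $|k\setminus X|\le w$ by (1).

Suppose the greedy family for $k$ has $a$ members. For $k$ to stand, each member must lose a field. These events are independent and each has probability at most $1/4$. Therefore $4^{-a}\ge3/(4N)$, which gives $a<\lambda$.

So $|B_k|\le s\lambda$, and the minimum is at most $w+s\lambda=5s\lambda$. ∎

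**Proof of Theorem 1, accepted side.** Start with $X_0=\emptyset$. For $j=1,\dots,b_0+1$, apply Lemma 6 to $X_{j-1}$ to get $(k_j,B_j)$, and put

$$X_j=X_{j-1}\cup k_j\cup B_j.$$

Output the last set, $X$. The sets $B_j$ are pairwise disjoint, and

$$|X|\le5s\lambda(b_0+1)\le95s^3\lambda^2.$$

Suppose some $u\in[X,t]$ were rejected. For every $j$ we have $k_j\subseteq u\setminus B_j\subseteq t\setminus B_j$, so $u\setminus B_j$ is accepted. Then $u$ has $b_0+1$ disjoint flipping blocks, contrary to Lemma 4. ∎

The sequence $X_1,X_2,\dots$ is computed without reference to $s$. The bound is used only to decide when to stop.

### Consequences

**Corollary 1 (When all cores are small).** *For a family of classifiers on $n$ fields with $A(\emptyset)=0$, the following are equivalent.*

1. *Every record has a core of size $(\log n)^{O(1)}$.*
2. *The pivotality of $H$ is $(\log n)^{O(1)}$, and there is an atlas of size $2^{(\log n)^{O(1)}}$.*

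*Proof.* Theorem 1 gives (2)⇒(1). For the converse, let $\rho=\rho(H)$, which bounds the pivotality. Take the accepted records of size at most $\rho$ as anchors, and the rejected records of size at most $2\rho$ as defeaters.

A smallest core of an accepted record stands at that record. If a rejected record $u$ contains an anchor $k$, descent finds a defeater in $[k,u]$. So this atlas represents $A$, and it has at most $(n+1)^{2\rho}$ members. ∎

**Corollary 2 (Exact auditing).** *Up to factors polynomial in the input length, a core can be verified in time $(n+1)^s$, and a minimum core can be found in time $2^{O(s^4\log^6N)}$.*

*Proof.* By descent, $X$ is a core exactly when $A(X\cup Y)=A(t)$ for all $Y\subseteq t$ with $|Y|\le s$. Apply this test to all sets up to the size given by Theorem 1. ∎

For polylogarithmic pivotality, none of Li's four core problems is therefore NP-hard or coNP-hard, unless NP has quasipolynomial-time algorithms.

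When single fields defeat anchors, the rejected side has a better bound. The proof is in Appendix A.

**Proposition 1 (Single-field pins).** *If $t$ is rejected and every pin is a single field, greedy covering finds a core of size $O(s^2\log^3N)$.*

## 4 Small Records and Graded Disclosure

The next two results concern pivotality itself and make no assumption on the representation. The first shows that a pivot bound only needs to be enforced on small records.

**Theorem 2 (Extension).** *Let $s\ge1$. Suppose verdicts are assigned to all records of size at most $(s+1)^2$, and each such record has at most $s$ pivotal fields. Then exactly one extension to $2^H$ has pivotality at most $s$. The threshold $(s+1)^2$ cannot be lowered.*

*Proof.* Extend in order of size. Let $|u|=m>(s+1)^2$, and suppose all proper sub-records have verdicts obeying the bound. For $c\in\{0,1\}$, put

$$V_c=\{h\in u:A(u\setminus\{h\})=c\}.$$

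Take $h\in V_0$ and $h'\in V_1$. The verdict of $u\setminus\{h,h'\}$ differs from that of one of $u\setminus\{h\}$ and $u\setminus\{h'\}$. So either $h'$ is pivotal at the first, or $h$ is pivotal at the second. Counting pairs gives $|V_0||V_1|\le sm$.

If both classes had more than $s$ members, we would have

$$|V_0||V_1|\ge(s+1)(m-s-1)>sm.$$

So one class has at most $s$ members. Giving $u$ the verdict of the larger class leaves at most $s$ pivotal fields. The other verdict leaves at least $m-s>s$.

For sharpness, take disjoint anchors $k_0,\dots,k_s$ of size $s$, further fields $z_0,\dots,z_s$, and defeaters $k_i\cup\{z_i\}$. There are $(s+1)^2$ fields. At an accepted record, all pivotal fields lie in one anchor. At a rejected record, the pivotal fields are the $z_i$ whose anchors are present. So every proper sub-record of $H$ obeys the bound. At $H$, however, $|V_1|=s+1$ and $|V_0|=s(s+1)$, so neither verdict does. ∎

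Li also suggests studying disclosure orders other than inclusion. In *graded* disclosure, field $i$ has a level in $\{0,\dots,\ell_i\}$. It is pivotal if lowering its level by one flips the verdict. A *corner* is a record in which every field has level $0$ or $\ell_i$.

**Theorem 3 (Graded disclosure).** *Let $\ell_i=2\cdot3^{i-1}$ for $1\le i\le r$. Every assignment of verdicts to the $2^r$ corners extends to a graded classifier in which each record has at most one pivotal field.*

The proof is in Appendix B. Applied to the conjunction of all $r$ fields, the theorem gives a classifier of pivotality one in which every core of the top record uses all $r$ fields.

The two-sided situation is different. Huang's theorem states that a Boolean function of sensitivity $s$ has real degree at most $s^2$. Suppose each grid point is sensitive, upward or downward, in at most $s$ coordinates. Then mixed differences in more than $s^2$ distinct coordinates vanish on every unit cube. Summing over unit cubes shows that the corner function has degree at most $s^2$. Theorem 3 shows that this grid form of the sensitivity theorem has no one-sided version.

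## 5 Bridge to Formal XAI

A *sufficient reason* for a Boolean instance $x$ is a set of features whose values in $x$ force the prediction.

**Proposition 2 (DNF classifiers).** *Let $\varphi$ be a DNF with at most $N$ terms and $N$ variables, and let $x$ be an instance. Suppose that at every input, at most $s$ of the coordinates that agree with $x$ are sensitive. Given $s$, a sufficient reason for $x$ can be found in deterministic polynomial time. Its size is $O(s^3\log^2N)$ if $\varphi(x)=1$, and $O(s^2\log^3N)$ otherwise.*

*Proof.* Identify each input with the set of coordinates on which it agrees with $x$. The sufficient reasons for $x$ are then the cores of the full record.

Each consistent term gives an anchor, consisting of the variables whose literals agree with $x$. Each of its other literals gives a single-field pin of that anchor. Property (P) holds. Anchors may now be empty or repeated, which does not affect the proofs. Apply Theorem 1 and Proposition 1. ∎

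No compilation is needed here. For a decision tree, both verdicts have small DNFs, so the quadratic bound applies to both, with $N$ bounding the leaves and variables.

## 6 Adversarial Instances

Neither the quadratic dependence on $s$ nor the logarithmic dependence on size can be avoided.

**Proposition 3 (Lower bound).** *Let $s\ge3$, and let $M\ge s^2$ exceed an absolute constant. There is an atlas with single-field pins, $M\le N\le M^2$, and pivotality at most $s$, whose full record is rejected and has radius $\Omega(s^2\log N)$.*

*Proof.* Give each of $M$ vertices $y$ its own anchor $k_y$ of $s$ fields. Orient each pair of vertices independently at random. For each arc $y'\to y$, choose a uniformly random $h\in k_{y'}$ and add the defeater $k_y\cup\{h\}$. This defeater contains no other anchor.

*Pivotality.* An accepted record has at most $s$ pivotal fields. If $h$ is pivotal at a rejected record $u$, then $h$ is the only pin in $u$ of some anchor $k_y\subseteq u$. So $y$ has in-degree at most one among the vertices whose anchors lie in $u$. A tournament has at most three such vertices, since four vertices span six arcs. Hence $u$ has at most three pivotal fields.

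*Radius.* Fix a set $X$ of $a=\lfloor(s/4)\log_2M\rfloor$ fields. At least $M/2$ anchors are disjoint from $X$. Each is left unpinned by $X$, independently, with probability

$$\prod_{y'}\Big(1-\frac{|X\cap k_{y'}|}{2s}\Big)\ge2^{-a/s}\ge M^{-1/4}.$$

Here we used $1-\xi/2\ge2^{-\xi}$ on $[0,1]$. So $X$ pins every anchor with probability at most $\exp(-M^{3/4}/2)$.

There are at most $(sM)^a=\exp(O(M^{1/2}\log^2M))$ choices of $X$. With probability tending to one, none of them pins every anchor, and every vertex has an incoming arc. The full record is then rejected. Its cores must pin every anchor, so they have more than $a$ fields.

Finally, take the union of $\lfloor s/3\rfloor$ such atlases on disjoint fields. Accepted and rejected records now both have at most $s$ pivotal fields, and a core of the full record needs more than $a$ fields from each copy. ∎

## 7 Related Work

**Complexity of explanations.** The model, the pinning criterion for rejected records, and the hardness results are due to Li (2026), building on shortest implicants (Umans 2001). Blanc et al. (2022) find certificates for monotone functions at a cost governed by the worst-case certificate size. Theorem 1 gives a guarantee of that kind for explicit non-monotone models, since one may take $s=\max(1,\rho(t))$. It also resembles Bansal's (2010) algorithm, whose output is bounded in terms of hereditary discrepancy.

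**One-sided complexity measures.** Write $f(x)=A(\{h:x_h=0\})$. Then $\rho(H)$ is the *hitting set complexity* of Knop et al. (2021), and pivotality is the *monotone sensitivity* of Byramji et al. (2024). Knop et al. bound the former by $O(b^2\log r)$, where $b$ is the largest number of disjoint flipping blocks and $r$ is the number of monomials of $f$. In Example 1, $r$ is exponential. Byramji et al. show that the two measures coincide for monotone and for symmetric functions. To our knowledge, Theorem 1 is the first polynomial relation between them, up to logarithms of the size, for general DNFs or atlases.

**Sources of the techniques.** Arguing through disjoint blocks goes back to Nisan (1991). The Turán step in Lemma 4 adapts an argument of Ambainis et al. (2013). Gopalan et al. (2016) proved stability under downward noise and showed that low-sensitivity functions are determined by a small ball through a majority rule. Their argument gives the uniqueness in Theorem 2; our contribution there is existence and its exact threshold. Lemma 5 is in the style of Clarkson (1995). Proposition 3 combines random tournaments (Erdős 1963) with the mutually conflicting terms of Ambainis and Sun (2011). The two-sided grid problem is Aaronson's lattice variant of the sensitivity conjecture; see Boppana (2012).

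## 8 Limitations

(i) *Atlas size.* We do not know whether $\rho(H)\le\mathrm{poly}(s,\log n)$ holds for every classifier. Such a bound would recover the sensitivity theorem up to logarithmic factors. By Theorem 1, it would suffice to show that pivotality $s$ guarantees an atlas with $2^{\mathrm{poly}(s,\log n)}$ anchors.

(ii) *Exponents.* For general atlases, the best exponent of $s$ lies between $2$ and $4$.

(iii) *The pivot bound is a promise.* On the rejected side, the output can be checked in polynomial time. On the accepted side, an underestimate of $s$ may stop the algorithm before it reaches a core.

(iv) *Asymptotic guarantees.* The cores returned by Theorem 1 need not be minimum, and the bounds say nothing useful for a dozen fields. We report no experiments.

## 9 Conclusion

For a succinctly compiled classifier, a large robust core can be necessary only if some sub-record has many individually pivotal fields. When pivotal fields are few, small cores exist and can be found directly from the atlas, however many bad worlds, defeats and reinstatements it contains. The main open question is whether few pivotal fields already guarantee a succinct atlas.

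## Appendix A. Single-field pins (Proposition 1)

Put $q=2s\lambda$ and $\eta=1/(16qw)$. We show that, for every nonempty family $\mathcal U$ of anchors inside $t$, some field pins more than an $\eta$ fraction of $\mathcal U$. Greedy covering then pins all anchors with $O(\eta^{-1}\log N)=O(s^2\log^3N)$ fields.

Suppose no such field exists. For $k\in\mathcal U$, let $B_k$ be the union of its pins. Then $k$ stands at $t\setminus B_k$, so $B_k$ is a flipping block of $t$.

Apply Lemma 3. It gives a rejected record $v$ and a subfamily $\mathcal U'$, containing at least half of $\mathcal U$, such that each $k\in\mathcal U'$ has an anchor $k'$ of size at most $w$ standing at $v\setminus B_k$. Each field lies in $B_k$ for at most a $2\eta$ fraction of $\mathcal U'$.

Draw $q$ members of $\mathcal U'$ independently and uniformly. Call a draw $k$ *spoiled* if $k'$ meets the block of another draw. This has probability at most $2qw\eta=1/8$. So more than half of the draws are spoiled with probability at most $1/4$. The probability that some field lies in the blocks of at least $\lambda$ draws is at most

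$$n(2q\eta)^\lambda\le n2^{-\lambda}\le1/4.$$

Fix an outcome in which neither event occurs. Let $X$ be the union of the anchors $k'$ of the unspoiled draws. It misses every drawn block.

Descent gives a rejected $z\in[X,v]$ with $|z\setminus X|\le s$. The set $z\setminus X$ must meet the block of every unspoiled draw, since otherwise the corresponding $k'$ would stand at $z$. There are at least $s\lambda$ such draws, but $s$ fields meet the blocks of at most $s(\lambda-1)$. This is a contradiction. ∎

## Appendix B. Graded disclosure (Theorem 3)

Call a graded classifier *calm* if each record has at most one pivotal field. Two calm classifiers on the same grid are *adjacent* if, at each record where they disagree, neither has a pivotal field. A *chain* is a sequence of calm classifiers in which consecutive members are adjacent.

**Lemma 7 (Stacking).** *Let $G_0,\dots,G_\ell$ be a chain. The classifier $F(x,z)=G_z(x)$, with one additional field $z$, is calm. A chain of $\ell$ steps joins it to the classifier $(x,z)\mapsto G_\ell(x)$.*

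*Proof.* If the new field is pivotal at $(x,z)$, then $G_z(x)\ne G_{z-1}(x)$. By adjacency, no old field is pivotal there. Otherwise, at most one old field is pivotal, because $G_z$ is calm. So $F$ is calm.

For $0\le c\le\ell$, put

$$F_c(x,z)=G_{\max(z,c)}(x).$$

Each $F_c$ is obtained by stacking a chain, so it is calm. The classifiers $F_c$ and $F_{c+1}$ disagree only where $z\le c$ and $G_c(x)\ne G_{c+1}(x)$. At such a record, neither has an old pivotal field. Both are constant in $z$ on $\{0,\dots,c\}$, so the new field is not pivotal either. Thus $F_0,\dots,F_\ell$ is the required chain. ∎

*Proof of Theorem 3.* We show by induction on $r$ that every corner function has a calm extension joined to the constant $0$ by a chain of $3^r$ steps. For $r=0$ there are no pivotal fields, so one step suffices.

Let $g$ be a corner function on $r+1$ fields. Let $g_0$ and $g_1$ be its restrictions with the last field at its bottom and top levels. Take calm extensions of both, with their chains to $0$. Following the first chain forward and the second backward gives a chain of $2\cdot3^r=\ell_{r+1}$ steps between the two extensions.

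Stack this chain. The result is calm and agrees with $g$ at the corners. Lemma 7 joins it in $2\cdot3^r$ steps to the extension of $g_1$, regarded as independent of the last field. Another $3^r$ steps reach $0$, for a total of $3^{r+1}$. ∎
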